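# The Price of Group Bookings in Network Revenue Management under Nonstationary Arrivals

Claude

*Autonomous unpublished manuscript*

We study network revenue management with independent, nonstationary arrivals when each product uses at most $L$ resources and at most $M$ units of each. Ma, Rusmevichientong, Sumida and Topaloglu give a policy that earns a $1/(1+(2M-1)L)$ fraction of the linear programming upper bound. We ask how the best possible fraction depends on the group size $M$. Let $R=\min\{LM,\,L^2\log(2M),\,2^L\}$. We give a deterministic polynomial-time policy that earns an $\Omega(1/R)$ fraction. No policy can guarantee more than $O(\log^3(2R)/R)$, or more than $O(\log(2L)/R)$ when $M\le 2^L$. When $M\ge 2^{(2L+4)2^L}$, the best guarantee is $\Theta(2^{-L})$ against both the linear program and the hindsight optimum. For each fixed $L\ge 8$ and each such $M$, it is also NP-hard to approximate the optimal expected revenue within a factor of $2^{L-2\lceil\sqrt L\rceil-1}$.

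*Key words:* network revenue management, group bookings, approximate dynamic programming, prophet inequalities

## 1. Introduction

Customers often request several units of a resource at once. A tour operator books a block of seats on connecting flights, a conference takes most of a hotel for several nights, and a computing job needs entire machines that could otherwise be shared. A single small booking can make such a request impossible to serve. The firm must therefore decide which resources to keep free before it knows which combinations of them will be wanted.

Suppose that each product uses at most $L$ resources and at most $M$ units of each. Ma et al. (2020) use availability-tracking basis functions to earn a $1/(1+(2M-1)L)$ fraction of the standard linear programming bound. It is tempting to regard the dependence on $M$ as an artifact of their analysis. Guarantees that do not involve $M$ are known for a single resource, for requests that use at most half of each capacity, and for deterministic demand. In this paper, we show that the dependence is real, and we determine it up to logarithmic factors.

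**Contributions:** Let $\rho(L,M)$ be the worst-case ratio of the linear programming bound to the optimal expected revenue. With logarithms in base two, define
$$R=\min\{LM,\ L^2\log(2M),\ 2^L\},\qquad M_L=2^{(2L+4)2^L}.$$
As a function of $M$, the quantity $R$ grows linearly until $M$ is about $L\log L$, then grows logarithmically, and finally stops at $2^L$. We prove three results.

First, we give a deterministic polynomial-time policy whose ratio to the linear program is at most
$$\min\{1+LM,\ 192L^2\log(16LM),\ 60\cdot2^L\}=O(R).$$
The first term improves the ratio $1+(2M-1)L$ for every $M\ge2$. The second reduces the dependence on $M$ from linear to logarithmic.

Second, we show that $\rho(L,M)=\Omega(R/\log^3(2R))$ for all $L$ and $M$, and that $\rho(L,M)=\Omega(R/\log(2L))$ for $M\le2^L$. For $M\ge M_L$, the ratio is $\Theta(2^L)$, even if the linear program is replaced by the hindsight optimum. These lower bounds apply to all policies, regardless of running time. Their instances contain requests for the entire capacity of a resource.

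Third, we show that the exponential loss persists when an efficient policy is compared with the optimal policy. For fixed $L\ge8$ and $M\ge M_L$, approximating the optimal expected revenue within a factor of $2^{L-2\lceil\sqrt L\rceil-1}$ is NP-hard.

**Literature Review:** The closest work is Ma et al. (2020). Our value function approximation, backward recursion and induction argument adapt their Sections 4.2 and 4.3. What we add on the algorithmic side is a different basis function and a way to screen the products that enter the recursion. For $M=1$, Ma et al. (2026) show that $1/(1+L)$ is the best guarantee against the linear program when $L$ is a prime power. For a single resource and arbitrary sizes, Jiang et al. (2025) obtain the tight guarantee $1/(3+e^{-2})$.

The deterministic version of our problem is column-sparse packing, which has $O(L)$-approximations for arbitrary sizes; see Bansal et al. (2012) and Brubach et al. (2018). Dütting et al. (2020) prove a prophet inequality with ratio $8L$ when no item uses more than half of a capacity. Our results show that without this assumption the ratio becomes exponential in $L$.

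Several ingredients of our proofs have precedents. Feldman et al. (2016) toss a coin to choose between the large and small items of a knapsack, and Adamczyk and Włodarczyk (2018) do so for several knapsacks. Our $O(2^L)$ bound uses this device, with an analysis that avoids an extra factor of $L$. Selecting revenue classes at random goes back to Awerbuch et al. (1994).

In our hard instances, many cheap requests precede a few expensive ones. This is the big-decisions-first principle of Rubinstein and Singla (2026). Fotakis et al. (2026) implement it with resource pools of geometrically varying sizes, and obtain an $\Omega(L/\log L)$ prophet lower bound for unit capacities. We use similar pools, but arrange them in a tree and exploit the asymmetry between one-unit and full-capacity requests. Our hardness proof uses the query pattern of Samorodnitsky and Trevisan (2000), analyzed in the manner of Håstad and Wigderson (2003), and sums independent equations as in Chan (2016).

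**Organization:** Section 2 formulates the problem. Section 3 gives the policy and its guarantee. Section 4 proves the lower bounds on $\rho(L,M)$, and Section 5 proves the hardness result. Section 6 concludes.

## 2. Problem Formulation

Each resource $i\in\mathcal L$ has an integer capacity $C_i\ge1$. Each product $j\in\mathcal J$ has a revenue $r_j>0$ and uses an integer number $a_{ij}$ of units of resource $i$, where $0\le a_{ij}\le\min\{C_i,M\}$. We write $\boldsymbol a_j=(a_{ij}:i\in\mathcal L)$ and $A^j=\{i:a_{ij}\ge1\}$, and we assume that $1\le|A^j|\le L$.

In each period $t=1,\dots,T$, at most one request arrives. It is for product $j$ with a known probability $\lambda_j^t$, independently of the other periods. A policy must accept or reject each request when it arrives. It can accept a request for $j$ only if the vector $\boldsymbol x$ of remaining capacities satisfies $\boldsymbol x\ge\boldsymbol a_j$.

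Let $\mathsf{OPT}$ be the largest expected revenue of a policy. Let $\mathsf{HIND}$ be the expected revenue of the best feasible set of requests chosen in hindsight. Put $\Lambda_j=\sum_t\lambda_j^t$, which we may assume is positive, and define
$$Z_{LP}=\max\Big\{\sum_j r_jz_j\ :\ \sum_j a_{ij}z_j\le C_i\ \ \forall i,\quad 0\le z_j\le\Lambda_j\ \ \forall j\Big\}.\tag{1}$$
The expected sales of the hindsight solution are feasible in (1), so $\mathsf{OPT}\le\mathsf{HIND}\le Z_{LP}$. We let $\rho(L,M)$ be the supremum of $Z_{LP}/\mathsf{OPT}$ over all instances. It is at least one and is nondecreasing in both arguments. All constants hidden by asymptotic notation are absolute.

## 3. Approximate Policy

We call a vector $\boldsymbol y$ with $0\le y_j\le\Lambda_j$ a *plan*. In Section 3.1, we turn any plan into a policy. In Section 3.2, we construct good plans from a solution of (1).

### 3.1 Basis Functions and Coefficients

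For products $j$ and $k$, define
$$\varphi_k(\boldsymbol x)=\min_{i\in A^k}\frac{[x_i-a_{ik}+1]^+}{C_i-a_{ik}+1},\qquad c_{jk}=\min\Big\{1,\ \max_{i\in A^k}\frac{a_{ij}}{C_i-a_{ik}+1}\Big\}.$$
We have $\varphi_k(\boldsymbol C)=1$ and $0\le\varphi_k(\boldsymbol x)\le\mathbb 1_{\{\boldsymbol x\ge\boldsymbol a_k\}}$. For $\boldsymbol x\ge\boldsymbol a_j$, considering a resource that attains the minimum at $\boldsymbol x-\boldsymbol a_j$ gives
$$\varphi_k(\boldsymbol x)-\varphi_k(\boldsymbol x-\boldsymbol a_j)\le c_{jk}.\tag{2}$$
Thus $c_{jk}$ bounds the damage that one sale of $j$ does to the availability of $k$.

Given a plan $\boldsymbol y$, set $\gamma_j^{T+1}=0$ and compute, for $t=T,\dots,1$,
$$\gamma_j^t=\gamma_j^{t+1}+\frac{y_j}{\Lambda_j}\lambda_j^t\Big[r_j-\sum_kc_{jk}\gamma_k^{t+1}\Big]^+.\tag{3}$$
Let $H^t=\sum_k\gamma_k^t\varphi_k$ and $\Gamma(\boldsymbol y)=\sum_k\gamma_k^1$. In period $t$, the approximate policy accepts a request for $j$ if $\boldsymbol x\ge\boldsymbol a_j$ and $r_j\ge H^{t+1}(\boldsymbol x)-H^{t+1}(\boldsymbol x-\boldsymbol a_j)$.

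**Lemma 3.1 (Revenue from a Plan)** *The approximate policy earns at least $\Gamma(\boldsymbol y)$ in expectation, and*
$$\Gamma(\boldsymbol y)\ge F(\boldsymbol y):=\sum_jr_jy_j-\sum_{j,k}c_{jk}\,y_j\,r_ky_k.$$
*If $\sum_jc_{jk}y_j\le\beta$ for every $k$ with $y_k>0$, then also $\Gamma(\boldsymbol y)\ge\sum_jr_jy_j/(1+\beta)$.*

*Proof:* Let $U^t(\boldsymbol x)$ be the expected revenue of the policy from period $t$ onward, starting from $\boldsymbol x$. We have $U^{T+1}=H^{T+1}=0$. If $U^{t+1}\ge H^{t+1}$, then
$$\begin{aligned}U^t(\boldsymbol x)&\ge H^{t+1}(\boldsymbol x)+\sum_{j:\,\boldsymbol x\ge\boldsymbol a_j}\lambda_j^t\big[r_j-H^{t+1}(\boldsymbol x)+H^{t+1}(\boldsymbol x-\boldsymbol a_j)\big]^+\\&\ge H^{t+1}(\boldsymbol x)+\sum_{j:\,\boldsymbol x\ge\boldsymbol a_j}(\gamma_j^t-\gamma_j^{t+1})\ \ge\ H^t(\boldsymbol x).\end{aligned}$$
The second inequality uses (2), (3) and $y_j\le\Lambda_j$. The third uses $\varphi_j(\boldsymbol x)\le\mathbb 1_{\{\boldsymbol x\ge\boldsymbol a_j\}}$. By induction, $U^1(\boldsymbol C)\ge\Gamma(\boldsymbol y)$.

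Summing (3) over $t$ and using $0\le\gamma_k^{t+1}\le\gamma_k^1$ gives $y_j(r_j-\sum_kc_{jk}\gamma_k^1)\le\gamma_j^1\le r_jy_j$. Hence
$$\Gamma(\boldsymbol y)\ge\sum_jr_jy_j-\sum_k\gamma_k^1\sum_jc_{jk}y_j.$$
Substituting $\gamma_k^1\le r_ky_k$ proves the first bound. Since $\gamma_k^1=0$ when $y_k=0$, the last sum is at most $\beta\,\Gamma(\boldsymbol y)$ under the additional hypothesis, which proves the second. $\square$

### 3.2 Performance Guarantee

**Theorem 3.2 (Performance)** *We can compute, in deterministic polynomial time, a plan whose approximate policy has expected revenue at least*
$$\frac{Z_{LP}}{\min\{1+LM,\ 192L^2\log(16LM),\ 60\cdot2^L\}}.$$

We prove one lemma for each term. Fix an optimal solution $\boldsymbol z$ of (1).

**Lemma 3.3 (Linear Bound)** *We have $\Gamma(\boldsymbol z)\ge Z_{LP}/(1+LM)$.*

*Proof:* For $1\le a\le C$, the inequality $(a-1)(C-a)\ge0$ gives $C/(C-a+1)\le a$. Therefore $\sum_jc_{jk}z_j\le\sum_{i\in A^k}C_i/(C_i-a_{ik}+1)\le LM$, and Lemma 3.1 applies. $\square$

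We say that product $k$ is *heavy* on resource $i$ if $a_{ik}>C_i/2$. Let $D^k$ be the set of resources on which $k$ is heavy. We have
$$c_{jk}\le\bar c_{jk}+|A^j\cap D^k|,\qquad\text{where}\quad\bar c_{jk}=\sum_{i\in A^k\setminus D^k}\frac{2a_{ij}}{C_i}.\tag{4}$$
The constraints of (1) imply that, for all $k$ and $i$,
$$\sum_j\bar c_{jk}z_j\le2\,|A^k\setminus D^k|,\qquad\sum_{j:\,i\in D^j}z_j\le2.\tag{5}$$

The difficulty is that a resource wanted by a heavy product may carry up to $2M$ planned small sales. Small sales with high revenue can pay for the damage they cause, and those with very low revenue can be ignored. Only $O(\log(2LM))$ revenue scales lie between these extremes. The next lemma screens the products so that these scales cause no harm.

**Lemma 3.4 (Logarithmic Bound)** *There is a plan with $\Gamma(\boldsymbol y)\ge Z_{LP}/(192L^2\log(16LM))$.*

*Proof:* Let $v_i=\sum_{k:\,i\in D^k}r_kz_k$, so that $\sum_iv_i\le LZ_{LP}$. Call product $j$ *cheap* if $r_j<v_i/(4LM)$ for some $i\in A^j$. If $v_i>0$, then $C_i<2M$, and hence $\sum_{j:\,i\in A^j}z_j\le2M$. The cheap products therefore contribute at most $\sum_i2Mv_i/(4LM)\le Z_{LP}/2$ to the objective of (1).

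Define the *level* of $j$ to be $\lfloor\log r_j\rfloor$. If $v_i>0$, let $W_i$ be the set of integers from $\lfloor\log(v_i/(4LM))\rfloor$ to $\lfloor\log v_i\rfloor$. Otherwise, let $W_i$ be empty. Each $W_i$ has at most $w=\lfloor\log(16LM)\rfloor$ elements.

Select each level independently with probability $p=1/(2Lw)$. Keep product $k$ if it is not cheap, its level is selected, and no other level in $\bigcup_{i\in D^k}W_i$ is selected. A product that is not cheap is kept with probability at least $p(1-pLw)=p/2$. Let $\mathcal K$ be the set of kept products and $Z'=\sum_{k\in\mathcal K}r_kz_k$. Then $\mathbb E[Z']\ge Z_{LP}/(8Lw)$, and we fix a selection for which $Z'$ is at least this large.

Let $v_i'=\sum_{k\in\mathcal K:\,i\in D^k}r_kz_k$. We claim that $v_i'\le4r_j$ whenever $j\in\mathcal K$ and $i\in A^j$. This is clear if $v_i\le r_j$. Otherwise $v_i/(4LM)\le r_j<v_i$, so the level of $j$ is a selected level in $W_i$. Every kept product $k$ that is heavy on $i$ must then have the same level as $j$, which gives $r_k<2r_j$. The claim follows from (5).

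By (4), (5) and the claim,
$$\sum_{j,k\in\mathcal K}c_{jk}z_jr_kz_k\le2LZ'+\sum_{j\in\mathcal K}z_j\sum_{i\in A^j}v_i'\le6LZ'.$$
Set $y_j=z_j/(12L)$ for $j\in\mathcal K$ and $y_j=0$ otherwise. Then
$$F(\boldsymbol y)\ge\frac{Z'}{12L}-\frac{6LZ'}{144L^2}=\frac{Z'}{24L}\ge\frac{Z_{LP}}{192L^2w}.\qquad\square$$

**Lemma 3.5 (Bound Independent of Group Size)** *There is a plan with $\Gamma(\boldsymbol y)\ge Z_{LP}/(60\cdot2^L)$.*

*Proof:* Let $\mathcal J_1=\{k:|D^k|<\log L\}$ and $\mathcal J_2=\mathcal J\setminus\mathcal J_1$. Let $Z_1$ and $Z_2$ be their contributions to $Z_{LP}$. We mark resources independently at random. Product $k$ *conforms* if the marked resources in $A^k$ are exactly those in $D^k$.

For $\mathcal J_1$, mark with probability $1/4$. Set $y_k=z_k$ for conforming $k\in\mathcal J_1$, and $y_k=0$ otherwise. Each $k\in\mathcal J_1$ conforms with probability at least $L^{-2}(3/4)^L$. Every conforming product that uses a marked resource is heavy on it, so (4) and (5) give $\sum_jc_{jk}y_j\le2L$ for conforming $k$. By Lemma 3.1, some marking satisfies
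$$\Gamma(\boldsymbol y)\ge\frac{(3/4)^LZ_1}{L^2(1+2L)}\ge\frac{Z_1}{44\cdot2^L}.$$
Here we use the fact that $L^2(1+2L)(2/3)^L$ is largest at $L=7$, where it is below $44$.

For $\mathcal J_2$, mark with probability $1/2$. Set $y_k=2^{|A^k|-L}z_k/8$ for conforming $k\in\mathcal J_2$, and $y_k=0$ otherwise. Call two products *compatible* if they can conform simultaneously. For compatible $j,k\in\mathcal J_2$, including $j=k$,
$$\mathbb E[y_k]=\frac{z_k}{8\cdot2^L},\qquad\mathbb E[y_jy_k]=\frac{2^{|A^j\cap A^k|}z_jz_k}{64\cdot4^L}.$$
For incompatible products, $y_jy_k=0$.

Fix $k\in\mathcal J_2$. Let $h=|D^k|$ and $u_j=|A^j\cap D^k|$, so that $|A^j\cap A^k|\le L-h+u_j$. We bound the sum of $c_{jk}z_j2^{|A^j\cap A^k|}$ over compatible $j$ in two parts.

- The terms with $u_j=0$ sum to at most $2^{L-h}\cdot2L\le2\cdot2^L$, by (4), (5) and $h\ge\log L$.
- If $u_j\ge1$, then $2^{u_j}\le u_j2^h/h$. A compatible $j$ is heavy on all of $A^j\cap D^k$, so $\sum_ju_jz_j\le2h$ by (5). Since $c_{jk}\le1$, these terms also sum to at most $2\cdot2^L$.

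It follows that $\mathbb E[F(\boldsymbol y)]\ge(1/8-4/64)\,2^{-L}Z_2=Z_2/(16\cdot2^L)$. The better of the two plans proves the lemma, since $\max\{Z_1/44,Z_2/16\}\ge Z_{LP}/60$. $\square$

**Proof of Theorem 3.2:** The quantities averaged in Lemmas 3.4 and 3.5 are $Z'$, $\sum_kr_ky_k$ and $F(\boldsymbol y)$. Each is a sum of polynomially many terms, and each term is a constant times the indicator that specified coins have specified outcomes. We can therefore compute conditional expectations exactly, and fix the coins one at a time without decreasing them. This yields four plans in total. We use the one with the largest $\Gamma(\boldsymbol y)$ and apply Lemma 3.1. $\square$

## 4. Tightness of the Guarantee

We now show that all three terms in Theorem 3.2 are necessary, up to logarithmic factors.

**Theorem 4.1 (Lower Bounds)**

*(a) If $M\le2^L$, then $\rho(L,M)=\Omega(R/\log(2L))$.*

*(b) For all $L$ and $M$, we have $\rho(L,M)=\Omega(R/\log^3(2R))$.*

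*(c) If $M\ge M_L$, then some instance has $\mathsf{HIND}\ge(2^L-\tfrac14)\,\mathsf{OPT}$.*

The proof combines three constructions, which we give in turn.

### 4.1 Tree Instances

Take a binary tree in which every internal node has two children. Suppose that its height is at most $h$ and that the left subtree of every internal node has at most $w$ leaves. Number the leaves $\sigma=1,\dots,m$ from left to right. For an internal node $\tau$, let $\sigma(\tau)$ be the last leaf of its left subtree. Fix positive integers $\kappa$, $n$, $B\ge4\kappa$ and $M\ge B^{2w}$. A *tree instance* has the following form.

- The horizon consists of phases $1,\dots,m$, in this order. Phase $\sigma$ has $N_\sigma=nB^{2(m-\sigma)+1}$ identically distributed periods, and each of its requests has revenue $1/N_\sigma$.
- Each internal node $\tau$ has a pool of $n_\tau=N_{\sigma(\tau)}/B$ resources, each with capacity $M$.
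- A request in phase $\sigma$ names at most $\kappa$ resources from the pool of each ancestor $\tau$ of $\sigma$. It asks for one unit of each if $\sigma$ is in the left subtree of $\tau$, and for $M$ units of each otherwise.
- In any period, a given resource in the pool of $\tau$ is named with probability at most $\kappa/n_\tau$.

Each possible request is a product. Let $\delta=2\kappa/B\le1/2$. For any resource, the expected numbers of one-unit requests and of $M$-unit requests are, respectively, at most
$$\kappa B\sum_{\ell=0}^{w-1}B^{2\ell}\le\delta M\qquad\text{and}\qquad\kappa B\sum_{\ell\ge1}B^{-2\ell}\le\delta.\tag{6}$$
In particular, $\boldsymbol\Lambda$ is feasible in (1).

A product *fits* a set $P$ of pool resources if its one-unit resources lie in $P$ and its $M$-unit resources lie outside $P$. Let $q_\sigma(P)$ be the probability that a period of phase $\sigma$ brings a request that fits $P$, and let $q^*=\max_P\sum_\sigma q_\sigma(P)$. The next lemma shows that a policy can do little more than choose $P$ in advance.

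**Lemma 4.2 (Value of a Tree Instance)** *We have*
$$(1-2\delta\kappa h)\,q^*\le\mathsf{OPT}\le q^*+\frac mB,\qquad\mathsf{HIND}\ge(1-2\delta\kappa h)\sum_jr_j\Lambda_j.$$

*Proof:* Fix a policy. Let $P^t$ be the set of pool resources on which a one-unit request has been accepted before period $t$. Call a sale *opening* if it enlarges this set. At most $n_\tau$ sales enlarge it within the pool of $\tau$, and each has revenue at most $1/N_{\sigma(\tau)}$. Thus opening sales earn at most $m/B$ in total.

Any other sale in period $t$ is of a product that fits $P^t$. Suppose that $t$ is in phase $\sigma$. In the pools where this phase asks for $M$ units, all one-unit requests have already arrived, so $P^t$ no longer changes there. Elsewhere it can only grow. Hence a product of phase $\sigma$ that fits $P^t$ also fits $P^{T+1}$, and
$$q_\sigma(P^t)\le q_\sigma(P^{T+1}).\tag{7}$$
The request in period $t$ is independent of $P^t$. The expected revenue from sales that are not opening is therefore at most $\sum_\sigma\mathbb E[q_\sigma(P^{T+1})]\le q^*$. This proves the upper bound.

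Call a request *crowded* if, on some resource that it names, another request asks for $M$ units or at least $M$ other requests ask for one unit. By independence, (6) and Markov's inequality, a given request is crowded with conditional probability at most $2\delta\kappa h$. All requests that are not crowded can be served together, which proves the bound on $\mathsf{HIND}$.

Finally, fix $P$ and accept every request that fits $P$ whenever capacity permits. Each resource then serves only one kind of request, so every fitting request that is not crowded is accepted. This proves the lower bound on $\mathsf{OPT}$. $\square$

In the *uniform* tree instance, every period has a request, which names the resources obtained by $\kappa$ independent uniform draws from each ancestor's pool. Given $P$, consider a random walk from the root that turns left at $\tau$ with probability equal to the fraction of the pool of $\tau$ that lies in $P$. If $\pi_\sigma$ is the probability that the walk ends at $\sigma$, then
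$$q_\sigma(P)=\pi_\sigma^\kappa,\qquad\sum_\sigma\pi_\sigma=1.\tag{8}$$

**Proof of Theorem 4.1(c):** Use the uniform instance on the complete tree of height $L$, with $\kappa=n=1$ and $B=4^{L+2}$. Here $m=2^L$, $w=2^{L-1}$ and $B^{2w}=M_L$. By (8), $q^*=1$. Also, $2\delta L=4L/B\le2^{-L}/8$. Lemma 4.2 gives $\mathsf{OPT}\le1+2^{-L}/16$ and $\mathsf{HIND}\ge2^L-1/8$, and the result follows. $\square$

The same argument applies if we split each period into independent periods, one for each product, because it uses only expected request counts and the fact that a fitting product continues to fit. Part (c) therefore also holds in the usual prophet inequality model, where items have fixed sizes and independent two-point values.

### 4.2 Conflicts within a Phase

Next, we make the requests of a phase compete with each other. Taking $\kappa$ to be logarithmic makes the resulting loss multiply the loss from the tree.

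**Lemma 4.3 (Blocks)** *Take a tree as above with $m\ge2$, and an integer $b\ge1$. Let $\kappa=\max\{1,\lceil\log b\rceil\}$, $B=4mb$ and $M\ge B^{2w}$. There is an instance with group size at most $M$ and at most $\kappa h+b-1$ resources per product in which $\boldsymbol\Lambda/2$ is feasible in (1) and*
$$\sum_jr_j\Lambda_j=m,\qquad\mathsf{OPT}\le5/b,\qquad T\max_jr_j\le B^{2m}.$$

*Proof:* Start with the uniform instance with $n=b$, and divide each phase into blocks of $b$ periods. For each pair of periods in a block, add a resource with capacity one that is used by the requests in both periods. Each new resource has expected demand two, so $\boldsymbol\Lambda/2$ is feasible. The requests of each phase have total revenue one, and $T\max_jr_j=\sum_\sigma N_\sigma/N_m\le B^{2m}$.

At most one sale occurs in each block, so each phase earns at most $1/b$ on every sample path. Define $P^t$ and fitting as before, using only the pool resources. Opening sales still earn at most $m/B$.

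Consider the other sales in phase $\sigma$, and let $X_\sigma=\min\{1/b,\,q_\sigma(P^{T+1})\}$. By (7), the periods with $q_\sigma(P^t)\le1/b$ contribute at most $\mathbb E[X_\sigma]$ in expectation. The remaining periods contribute at most $1/b$, and they exist only when $X_\sigma=1/b$. They too contribute at most $\mathbb E[X_\sigma]$. By (8) applied to $P^{T+1}$,
$$X_\sigma\le(1/b)^{1-1/\kappa}(\pi_\sigma^\kappa)^{1/\kappa}\le2\pi_\sigma/b.$$
Summing over $\sigma$ gives $\mathsf{OPT}\le4/b+m/B\le5/b$. $\square$

### 4.3 Chaining Instances

The last construction can gain a further factor of order $L$ without increasing the group size.

**Lemma 4.4 (Chaining)** *Consider an instance with at most $L_0$ resources per product and group size at most $M$, in which $\boldsymbol\Lambda/2$ is feasible in (1). Let $T_0$ be its horizon, $r_0$ its largest revenue, $V_0$ its optimal expected revenue, and $S_0=\sum_jr_j\Lambda_j$. For every integer $k$ larger than an absolute constant,*
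$$\rho(L_0+2k,M)\ge\frac{kS_0/2}{9V_0+14T_0r_0(\ln k)/M+S_0/k^3}.$$

*Proof:* The new instance has stages $g=1,\dots,k$. Stage $g$ runs $n_g=M(2M)^{k-g}$ independent copies of the given instance in succession. Each copy has its own resources, and its revenues are divided by $n_g$. Stage $g$ also has a pool consisting of $k$ groups of $s_g=n_gT_0/M$ resources, each with capacity $M$.

In addition to its original resources, a request in stage $g$ asks for one unit of a random resource from each group of pool $g$. It also asks for $M$ units of a random resource from each earlier pool. All these choices are independent and uniform.

A resource in pool $g$ receives, in expectation, at most $M$ requests from stage $g$ and at most $\sum_{g'>g}n_{g'}T_0/(ks_g)\le1$ requests from later stages. Its expected demand is thus at most $2M$ units. Accepting half of the demand is feasible in (1), so $Z_{LP}\ge kS_0/2$.

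Now fix a policy and a stage $g$, and condition on the history before this stage. Let $f$ be the current fraction of untouched resources in pool $g$. Let $f_g$ be its value at the end of the stage, and put
$$u_g=\min\{\ln(1/f_g),\ \tfrac12\ln k\}.$$
Call a request *early* if it arrives while $f\ge k^{-1/2}$, and *late* otherwise. An early request is *typical* if it names at least $kf/2$ untouched resources of pool $g$. We bound three sources of revenue.

- *Typical requests.* Each such sale multiplies $f$ by at most $e^{-1/(2s_g)}$. If $f_g\ge k^{-1/2}$, there are at most $2s_gu_g$ of them. Otherwise there are at most $2s_gu_g+1\le3s_gu_g$, since $u_g=\frac12\ln k\ge1$. Their revenue is at most $3u_gT_0r_0/M$.
- *Other early requests.* The number of untouched resources named in pool $g$ is a sum of independent Bernoulli variables with mean $kf\ge\sqrt k$. By the Chernoff bound, these requests contribute at most $S_0e^{-\sqrt k/8}$ in expectation. For large $k$, this is at most $S_0k^{-4}$.
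- *Late requests.* From any time and state, a copy can earn at most $V_0/n_g$ in expectation, because the pool choices are independent of its arrivals and only restrict its sales. Conditioning on the moment when $f$ falls below $k^{-1/2}$ bounds the expected late revenue by $V_0\Pr\{f_g<k^{-1/2}\}\le2V_0\,\mathbb E[u_g]/\ln k$.

Call stage $g$ *live* if $\prod_{g'<g}f_{g'}\ge k^{-4}$. This is determined before the stage begins. If the stage is not live, each of its requests finds its resources in the earlier pools untouched with probability at most $k^{-4}$. Such a stage earns at most $S_0k^{-4}$ in expectation.

The live stages form an initial segment. The values $u_g$ of all but the last of them sum to at most $4\ln k$, and the last adds at most $\frac12\ln k$. Summing over the stages gives
$$\mathsf{OPT}\le\frac92\ln k\,\Big(\frac{3T_0r_0}{M}+\frac{2V_0}{\ln k}\Big)+\frac{S_0}{k^3}.\qquad\square$$

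### 4.4 Choosing the Parameters

Since $\rho\ge1$ and $R\le2^L$, we may assume in parts (a) and (b) that $L$ is larger than any fixed constant.

**Proof of Theorem 4.1(a):** Let $k=\lfloor L/4\rfloor$. First suppose that $M\le L^{20}$. Take $k$ deterministic requests, each with revenue $1/k$, and let each pair share its own resource with capacity one. This instance has $L_0=k-1$, $S_0=T_0r_0=1$ and $V_0=1/k$. Lemma 4.4 gives
$$\rho(L,M)=\Omega\big(\min\{L^2,\ LM/\log L\}\big).$$
This suffices because $R\le\min\{LM,\,21L^2\log L\}$.

Next suppose that $L^{20}<M\le2^L$. Let $m$ be the largest power of two not exceeding $\log M/(10\log L)$, so that $2\le m\le L$. Apply Lemma 4.3 to the complete tree with $m$ leaves, with $b=k$. We have $B\le L^2$ and $B^{2m}\le\sqrt M$, so its hypothesis holds. Each product uses at most $k+O(\log^2L)\le2k$ resources.

We apply Lemma 4.4 to this instance, which has $S_0=m$, $V_0\le5/k$ and $T_0r_0\le\sqrt M$. Every term in the denominator is $O(1/k)$, so
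$$\rho(L,M)=\Omega(k^2m)=\Omega(L^2\log M/\log L).\qquad\square$$

**Proof of Theorem 4.1(b):** Since $R\ge L$, part (a) covers $M\le2^L$. Suppose that $M>2^L$, in which case $L^3\le R\le\min\{2^L,\,2L^2\log M\}$. Let $\mu=\log R$, and let $w=2^u$ be the largest power of two not exceeding $R/(4L^2\mu)$. Then $1\le u<\mu\le L$.

For $1\le d\le L$, join $d$ complete trees with $w$ leaves along a path that descends to the right. The resulting tree has $m=dw$ leaves and height $d+u-1$, and each left subtree has at most $w$ leaves. For $b\le L$, we have $B=4mb\le R$, so $2w\log B\le R/(2L^2)\le\log M$. Whenever $\kappa(d+u-1)+b-1\le L$, Lemma 4.3 therefore gives
$$\rho(L,M)\ge\frac{dwb}{10}\ge\frac{db}{L^2}\cdot\frac{R}{80\mu}.$$

If $L\ge8\mu^2$, take $b=\lfloor L/2\rfloor$ and $d=\lfloor L/(4\mu)\rfloor$. Since $\kappa\le\mu$, each product uses at most $L/4+\mu^2+L/2\le L$ resources. We obtain $\rho(L,M)=\Omega(R/\mu^2)$.

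If $L<8\mu^2$, take $b=\kappa=1$ and $d=L-u$. When $L\le2\mu$, we use $d\ge1$, and otherwise we use $d\ge L/2$. In both cases $d/L^2\ge1/(16\mu^2)$, so $\rho(L,M)=\Omega(R/\mu^3)$. $\square$

## 5. Hardness of Approximating the Optimal Policy

Theorem 4.1 leaves open the possibility that a better upper bound on $\mathsf{OPT}$ leads to a much better approximation algorithm. For large group sizes, the next theorem rules this out.

**Theorem 5.1 (Hardness)** *Fix $L\ge8$ and $M\ge M_L$, and let $s=L-2\lceil\sqrt L\rceil$. It is NP-hard to distinguish instances with $\mathsf{OPT}\ge3/4$ from instances with $\mathsf{OPT}\le\frac98\,2^{-s}$. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy earns at least $2^{1-s}\,\mathsf{OPT}$ in expectation on all instances with these values of $L$ and $M$.*

For a given $M$, taking the largest $L$ with $M_L\le M$ gives a hardness factor of $(\log M)^{1-o(1)}$. For the same parameters, the ratio in Theorem 3.2 is at most $(\log M)^{1+o(1)}$.

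We use the following theorem of Håstad (2001). Consider a list of linear equations modulo two, each containing exactly three variables. For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish *yes* lists, where some assignment satisfies at least a $1-\varepsilon$ fraction, from *no* lists, where every assignment satisfies at most a $1/2+\varepsilon$ fraction.

We include each equation with all six orderings of its variables. We write a uniformly random equation as $(\xi^1,\xi^2,\xi^3;\beta)$, where the $\xi^\ell$ are the names of its variables and $\beta$ is its right side.

**Lemma 5.2 (Small Bias)** *For a no list and any functions $f_1,f_2,f_3$ from the variables to $[-1,1]$,*
$$\big|\mathbb E[(-1)^\beta f_1(\xi^1)f_2(\xi^2)f_3(\xi^3)]\big|\le9\varepsilon.$$

*Proof:* The expectation is a symmetric trilinear form $\Phi(f_1,f_2,f_3)$. Let $\Psi(f)=\Phi(f,f,f)$. For $f$ with values in $\{-1,1\}$, the hypothesis gives $\Psi(f)\le2\varepsilon$. Since $\Psi$ is odd and multilinear, $|\Psi(f)|\le2\varepsilon$ for all $f$ with values in $[-1,1]$. By polarization,
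$$\Phi(f_1,f_2,f_3)=\frac1{48}\sum_{\theta\in\{-1,1\}^3}\theta_1\theta_2\theta_3\,\Psi(\theta_1f_1+\theta_2f_2+\theta_3f_3).$$
By homogeneity, each of the eight terms has absolute value at most $27\cdot2\varepsilon$. $\square$

**Proof of Theorem 5.1:** Let $\varepsilon=4^{-L}/144$, and let $D$ be the number of ordered equations. Choose a set $E$ of $s$ cells in a square grid with side $\lceil\sqrt L\rceil$. The rows, the columns and the cells in $E$ give $L$ *positions*, which we order arbitrarily.

In one *trial*, we draw an independent equation $(\xi_e^1,\xi_e^2,\xi_e^3;\beta_e)$ for each $e\in E$. Each position then receives a list of variables, called its *question*.

- A row receives $\xi_e^1$ for every $e\in E$ in that row.
- A column receives $\xi_e^2$ for every $e\in E$ in that column.
- A cell $e$ receives $\xi_e^3$, together with $\xi_{e'}^1$ for every other $e'\in E$ in its row and $\xi_{e'}^2$ for every other $e'\in E$ in its column.

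No question contains more than one of the three entries of any drawn equation. A string $\sigma\in\{0,1\}^L$ *passes* the trial if
$$\sigma_{\mathrm{row}(e)}+\sigma_{\mathrm{col}(e)}+\sigma_e\equiv\beta_e\pmod 2\qquad\text{for all }e\in E.$$

We build a tree instance on the complete tree of height $L$, with $\kappa=1$, $B=4^{L+2}$ and $n=D^s$. We identify leaves with strings, where $0$ means left, and we associate the nodes at depth $p-1$ with position $p$. The resources in each pool are labeled with the questions of its position, in proportion to their probabilities. This is possible because $D^s$ divides every pool size.

In each period of phase $\sigma$, we run a new trial. If $\sigma$ fails, there is no request. If it passes, the request names one resource from each ancestor's pool, chosen independently and uniformly among those labeled with the question of that position. Each resource is named with probability at most $1/n_\tau$, as required. Since $L$ is fixed, the horizon and the numbers of resources and products are polynomial in $D$. As in the proof of Theorem 4.1(c), Lemma 4.2 gives
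$$(1-2^{-L}/8)\,q^*\le\mathsf{OPT}\le q^*+2^{-L}/16.\tag{9}$$

Consider a yes list and an assignment that satisfies a $1-\varepsilon$ fraction of its equations. Define the *answer* to a question to be the sum, modulo two, of the values of its entries. The answers of a cell $e$, its row and its column add up to the left side of equation $e$. Thus the string of answers passes with probability at least $1-s\varepsilon$.

Let $P$ consist of the resources whose labels have answer zero. A request in phase $\sigma$ fits $P$ exactly when $\sigma$ is the string of answers. Hence $q^*\ge1-s\varepsilon$, and (9) gives $\mathsf{OPT}\ge3/4$.

Now consider a no list and any set $P$. Given a trial, let $G_\sigma$ be the probability that resources drawn for leaf $\sigma$ would fit $P$. This is a product of $L$ factors in $[0,1]$, each of which depends on a single question. At every node, the factors for turning left and right add up to one, so $\sum_\sigma G_\sigma=1$. Expanding the indicator of passing gives
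$$\sum_\sigma q_\sigma(P)=2^{-s}\sum_\sigma\sum_{E'\subseteq E}\mathbb E\Big[G_\sigma\prod_{e\in E'}(-1)^{\sigma_{\mathrm{row}(e)}+\sigma_{\mathrm{col}(e)}+\sigma_e+\beta_e}\Big].$$

The terms with $E'=\varnothing$ contribute $2^{-s}$ in total. For any other term, pick $e\in E'$ and condition on all the other equations. Each question then depends on at most one entry of equation $e$, so $G_\sigma$ has the form $f_1(\xi_e^1)f_2(\xi_e^2)f_3(\xi_e^3)$. By Lemma 5.2, the expectation is at most $9\varepsilon$. Therefore $q^*\le2^{-s}+9\varepsilon2^L$, and (9) gives
$$\mathsf{OPT}\le2^{-s}+2^{-L}/8\le\tfrac98\,2^{-s}.$$

Finally, a policy with guarantee $2^{1-s}$ would earn at least $\frac32\,2^{-s}$ on yes lists and at most $\frac98\,2^{-s}$ on no lists. The total revenue never exceeds the constant $2^L$. A constant number of simulations would therefore distinguish the two cases with probability at least $2/3$. $\square$

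## 6. Conclusion

Up to the logarithmic factors in Theorem 4.1, the worst-case loss from group bookings relative to the linear program is $\min\{LM,\,L^2\log(2M),\,2^L\}$. Availability-tracking approximations attain this bound once the products are screened.

Three questions remain open. First, the bounds differ by a factor of $O(\log(2L))$ for $M\le2^L$, and by a factor of $O(\log^3(2R))$ for $2^L<M<M_L$. Second, our hardness result needs $M$ to be doubly exponential in $L$, so efficient policies may approximate the optimal policy better than $R$ for smaller groups. Third, our hard instances rely on small, cheap requests arriving first, and we do not know the best guarantee under stationary arrivals.
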